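# Tight Regret Bounds for Shortlists under Ordinal Preferences and Comparative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Fargier and Prade found that their purely ordinal decision rule is either indecisive or risky, and asked whether another rule could avoid this dilemma. We measure how far any deterministic rule can go when states and consequences are finite and the ordering of events comes from an unknown probability. The rule keeps at most $k$ acts of a menu and is judged by the worst-case regret of the best act kept. When the aim is to reach an unspecified aspiration level, the optimal regret is of order $(\log k)/k$, against exactly $1/(k+1)$ when the probability is known. The upper bound is independent of the number of states, and the lower bound uses an explicit ordering on $O(\log k)$ states. For arbitrary monotone utilities in $[0,1]$, the optimal regret is at least $1/4$ and tends to $1/4$ as $k$ grows. For rules that compare acts only state by state, as the original rule does, the corresponding constant is $1/2$.

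## 1 INTRODUCTION

An act, in the sense of Savage (1972), assigns a consequence in a set $X$ to each state in a set $S$. Dubois, Fargier and Prade (1997) consider a decision maker who can order events and order consequences, but supplies no numbers and no common scale. Their lifting rule compares two acts through the events on which each does at least as well as the other. Under weakened Savage axioms, they show that it leads to possibilistic uncertainty, and they observe that the resulting advice either discriminates little or takes large risks. Fargier and Perny (1999) and Dubois, Fargier and Perny (2003) characterized this kind of rule and related the difficulty to Arrow's theorem.

The 1997 paper closes by asking whether the same two orderings can support a method that is both cautious and decisive. We study a quantitative form of this question. Decisiveness is measured by the number $k$ of acts that remain under consideration. Risk is measured by the expected utility that may be lost by discarding the others. We assume that the ordering of events is induced by some probability. We impose no Savage axiom on the method, so the lower bounds cover every deterministic replacement for lifting.

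The table gives the optimal worst-case regret, over all finite state spaces, consequence sets and menus. A *goal* is a utility equal to 1 from some consequence upward, and to 0 below it.

| Information used | Goals | All monotone utilities in $[0,1]$ |
|---|---|---|
| Ordering of events, statewise comparisons of acts | $\ge 1/2$, with limit $1/2$ | $\ge 1/2$, with limit $1/2$ |
| Orderings of events and of consequences | $\Theta((\log k)/k)$ | $\ge 1/4$, with limit $1/4$ |
| Numerical probability, ordering of consequences | $1/(k+1)$ | $\ge 1/4$, with limit $1/4$ |

The main result is the logarithm. Replacing a probability by its ordering of events costs at most this factor in the worst-case regret for goals, however many states there are. Some orderings do cost that much.

Judging ordinal rules against hidden numerical values is the idea of distortion in voting (Procaccia and Rosenschein, 2006). Additive versions are studied by Caragiannis et al. (2017) and Kahng and Kehne (2022). Regret-minimizing shortlists appear in databases (Nanongkai et al., 2010), and under imprecise probability with numerical utilities (Nakharutai, Destercke and Troffaes, 2024). The closest earlier guarantee that we know is the theorem on approximately dominating sets of Charikar, Ramakrishnan and Wang (2025) and of Bourneuf, Charbit and Thomassé (2025). For a known probability it yields regret $1/2+O(k^{-1/2})$, and we use it for the first row. To our knowledge the second row is new.

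## 2 FROM TWO ORDERINGS TO A SHORTLIST OF ACTS

Throughout, $S$ is finite and $X$ is a finite linearly ordered set, indifferent consequences being identified. Logarithms are to base 2. We write $[f\ge x]=\{s: f(s)\ge x\}$, and define $[f\ge g]$ similarly.

The relation $\ge_U$ on events is induced by at least one probability $P_0$, meaning that $A\ge_U B$ iff $P_0(A)\ge P_0(B)$. The *compatible* probabilities form the compact set
$$K=\{P:\ A\ge_U B\Rightarrow P(A)\ge P(B)\}.$$
If $P\in K$ and $0<\lambda\le1$, then $(1-\lambda)P+\lambda P_0$ induces $\ge_U$ exactly. So the suprema below do not change if exact agreement is required.

A *utility* is a nondecreasing map $u:X\to[0,1]$. For $x\ne\min X$, let $\mu(x)$ be $u(x)$ minus the utility of the predecessor of $x$. The expected utility of $f$ is
$$EU(f)=u(\min X)+\sum_{x\ne\min X}\mu(x)\,P([f\ge x]). \tag{1}$$
For the goal $x$, it equals $P([f\ge x])$.

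**Definition.** A *menu* $M$ is a finite nonempty indexed family of acts. A *$k$-shortlist* is a nonempty subfamily $L$ of at most $k$ acts. Its *regret* under $(P,u)$ is
$$\max_{f\in M}EU(f)-\max_{g\in L}EU(g).$$
We set
$$R(k)=\sup_{S,\,X,\,\ge_U,\,M}\ \min_L\ \sup_{P\in K,\ u}\ \text{regret},$$
and define $G(k)$ in the same way with $u$ restricted to goals. The quantities $R_{\rm num}(k)$ and $G_{\rm num}(k)$ are obtained when $P$ is part of the data, so that $K$ is replaced by $\{P\}$.

Each event $A$ defines a function $v(A)$ on $K$, namely $P\mapsto P(A)$. Let $\|\cdot\|$ be the supremum norm on $K$.

**Definitions.**

- A *chain* is a sequence $E_0\le_U\dots\le_U E_N$. Its *steps* are the $N$ numbers $\|v(E_i)-v(E_{i-1})\|$.
- A *scale* is a chain $\emptyset=E_0<_U\dots<_U E_r$. The *level* of $A$ is the largest $j$ with $A\ge_U E_j$.
- The scale is *$\varepsilon$-accurate* if $\|v(A)-v(E_j)\|\le\varepsilon$ whenever $A$ has level $j$.

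The next three properties also hold when $K$ is replaced by a single compatible probability.

**Property 2.1.** For each $\varepsilon>0$ there is an $\varepsilon$-accurate scale all of whose steps exceed $\varepsilon$.

**Proof.** Start from $E_0=\emptyset$. Let $E_{j+1}$ be a least event $A\ge_U E_j$ with $\|v(A)-v(E_j)\|>\varepsilon$, and stop when there is none. □

**Property 2.2.** If an $\varepsilon$-accurate scale has at most $k$ steps, every menu has a $k$-shortlist with regret at most $\varepsilon$ for all goals and all $P\in K$.

**Proof.** If the scale has no step, then $\varepsilon\ge1$ and any act will do. Otherwise define, for $1\le j\le r$,
$$q_j(f)=\max\{x:\ [f\ge x]\ge_U E_j\},$$
and keep an act $g_j$ that maximizes $q_j$ over the menu.

Fix an act $f$ of the menu and a goal $x$, and let $j$ be the level of $[f\ge x]$. If $j=0$, then $P([f\ge x])\le\varepsilon$. If $j\ge1$, then $q_j(g_j)\ge q_j(f)\ge x$, so
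$$P([g_j\ge x])\ge P(E_j)\ge P([f\ge x])-\varepsilon. \qquad\square$$

The $q_j$ are quantile criteria (Manski, 1988; Rostek, 2010), indexed by events instead of numbers. Using all events as thresholds gives the qualitative stochastic dominance of Fargier and Perny (1999). The issue is how few thresholds are enough.

**Property 2.3.** Suppose that a chain has $N>k$ steps, each at least $\gamma$. Then there is a menu on which every $k$-shortlist has regret at least $\gamma$ for some goal and some $P\in K$.

**Proof.** Take $X=\{0,\dots,N\}$. For $1\le i\le N$, let $f_i$ give $N+1-i$ on $E_i$ and 0 elsewhere. A $k$-shortlist omits some $f_i$. Choose $P\in K$ with $P(E_i)\ge P(E_{i-1})+\gamma$, and take the goal $N+1-i$. The act $f_i$ reaches it with probability $P(E_i)$. The acts $f_j$ with $j>i$ never reach it, and those with $j<i$ reach it with probability at most $P(E_{i-1})$. □

**Property 2.4.** $G_{\rm num}(k)=1/(k+1)$.

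**Proof.** For a single probability, the steps of a chain sum to at most 1. Hence Property 2.1 with $\varepsilon=1/(k+1)$ gives a scale with at most $k$ steps, and Property 2.2 applies. Conversely, $k+1$ equally likely states give a chain with $k+1$ steps equal to $1/(k+1)$, and Property 2.3 applies. □

When only $\ge_U$ is known, each step may be attained by a different probability, and the steps may sum to more than 1. The next two sections determine by how much.

## 3 PROPERTIES OF THE COMPATIBLE PROBABILITIES

The polytope $K$ can have exponentially many facets (Chevyrev, Searles and Slinko, 2013). We show that the functions $v(A)$ nevertheless lie close to a space whose dimension is logarithmic in the inverse of the error.

**Property 3.1.** Let $w_1,\dots,w_N$ be nonnegative continuous functions on $K$ whose sum is at most 1. Suppose that each is within $\eta$ of a linear space $W$ of dimension at most $d$. Then
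$$\sum_i\|w_i\|\le d+(d+1)N\eta.$$

The case $\eta=0$ is a known fact of convexity (see Matsumoto and Kimura, 2018).

**Proof.** Choose $w_i'\in W$ with $\|w_i-w_i'\|\le\eta$, and $P_i\in K$ with $w_i(P_i)=\|w_i\|$. The matrix $(w_j'(P_i))_{i,j}$ has rank at most $d$, hence at most $d$ nonzero eigenvalues, counted with multiplicity. The absolute values in each row sum to at most $1+N\eta$, which therefore bounds the modulus of every eigenvalue. So the trace is at most $d(1+N\eta)$. It is also at least $\sum_i\|w_i\|-N\eta$. □

**Property 3.2.** For every integer $h\ge2$ there is a linear space $W$ of dimension at most $2+4\log h$ such that every $v(A)$ is within $2/h$ of $W$.

**Proof.** List the states from most to least likely according to $\ge_U$. Let $H$ consist of the first $h$ states, or all of them if there are fewer. Let $C=\{s_1,\dots,s_\ell\}$ be the rest, in the same order.

*Subsets of $C$.* For $0\le\theta\le1$, put
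$$C_\theta=\{s_j:\ \lfloor j\theta\rfloor>\lfloor(j-1)\theta\rfloor\}.$$
Thus $C_0=\emptyset$ and $C_1=C$. Given $P\in K$, write $p_j=P(\{s_j\})$ and $p_{\ell+1}=0$. The $p_j$ are nonincreasing and at most $1/h$. Summation by parts gives
$$P(C_\theta)=\sum_j(p_j-p_{j+1})\lfloor j\theta\rfloor,$$
and hence
$$\theta P(C)-1/h\le P(C_\theta)\le\theta P(C).$$

For $B\subseteq C$, take the largest $i\in\{0,\dots,h-1\}$ with $C_{i/h}\le_U B$. Then $B\le_U C_{(i+1)/h}$. The index $i$ does not depend on $P$, so
$$\|v(B)-(i/h)\,v(C)\|\le1/h. \tag{2}$$

*Subsets of $H$.* We adapt the dissociated-set argument of additive combinatorics (Tao and Vu, 2006). Choose a maximal $D\subseteq H$ such that the functions $v(B)$, for $B\subseteq D$, are pairwise more than $h^{-2}$ apart. Let $e=|D|$, and let $W_0$ be the span of the $v(\{s\})$ with $s\in D$.

Since $\ge_U$ is complete, the subsets of $D$ can be arranged in a chain. Apply Property 3.1, with $\eta=0$, to the consecutive differences along this chain. It gives $(2^e-1)h^{-2}\le e$. For $e\ge1$, the arithmetic–geometric mean inequality gives $(2^e-1)/e\ge2^{(e-1)/2}$. Therefore $e\le1+4\log h$.

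Let $s\in H\setminus D$. By maximality, two distinct subsets of $D\cup\{s\}$ have functions within $h^{-2}$ of each other. Exactly one of them contains $s$, since otherwise deleting $s$ would contradict the choice of $D$. So $v(\{s\})$ is within $h^{-2}$ of $W_0$. Summing over at most $h$ states, every $v(B)$ with $B\subseteq H$ is within $1/h$ of $W_0$.

Let $W$ be spanned by $W_0$ and $v(C)$. The claim follows from (2) and $v(A)=v(A\cap H)+v(A\cap C)$. □

**Property 3.3.** The steps of a chain with $k\ge1$ steps sum to at most $21+8\log k$. Consequently there is an $\varepsilon_k$-accurate scale with fewer than $k$ steps, where
$$\varepsilon_k=\frac{21+8\log k}{k}.$$

**Proof.** Apply Property 3.2 with $h=4k$. The functions $v(E_i)-v(E_{i-1})$ are nonnegative and sum to at most 1. Each is within $1/k$ of a space of dimension $d\le10+4\log k$. Property 3.1 bounds the sum of their norms by $2d+1$. For the second statement, apply Property 2.1 with $\varepsilon=\varepsilon_k$. □

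## 4 FROM COUNTING TO A WORST-CASE ORDERING OF EVENTS

We now construct an ordering that attains the logarithm. States will receive integer weights, and events will be ordered by their total weight $t$. We split $t$ into many nondecreasing integer functions of $t$, each of which is itself additive over states. After normalization, each function is a compatible probability. It rarely increases, so its increases are large, and different functions increase at different places.

### 4.1 GETTING MANY SLOW COUNTERS

**Definitions.** Let $d\ge0$ and $T=2^d$.

- A *system of length $d$* is a list of integers $0<t_1,\dots,t_d<T$ whose subset sums $t(J)=\sum_{j\in J}t_j$ are distinct modulo $T$. Every integer is then uniquely of the form $t(J)+zT$ with $z\in\mathbb Z$.
- A function $c:\mathbb Z\to\mathbb Z$ is *linear* for the system if, for all $J$ and $z$,
$$c(t(J)+zT)=\sum_{j\in J}c(t_j)+z\,c(T).$$
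- A *counter* is a nondecreasing linear function. Its *rate* is $c(T)/T$. It is *odd* if $c(T)$ is an odd integer.

A sum of counters is a counter. We call $\lfloor w/2\rfloor$ and $\lceil w/2\rceil$ the *halves* of $w$. Splitting a count in this way is the balancer operation of counting networks (Aspnes, Herlihy and Shavit, 1994). The parity condition is what lets us preserve linearity.

**Property 4.1.** Let $w$ be an odd counter for a system of length $d$. There is a system of length $d+1$ for which:

- every previous counter is still a counter, with the same rate;
- both halves of $w$ are odd counters, each with half the rate of $w$.

**Proof.** Since $w(T)$ is odd, we can choose $t_j'\in\{t_j,\,t_j+T\}$ with $w(t_j')$ even. Add $t_{d+1}'=T$. The subset sums of $t_1',\dots,t_d'$ are distinct modulo $T$, so those of the whole list are distinct modulo $2T$. Every integer is uniquely
$$t=\sum_{j\in J}t_j'+\xi T+2zT,\qquad J\subseteq\{1,\dots,d\},\quad \xi\in\{0,1\},\quad z\in\mathbb Z.$$
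If $c$ is linear for the old system, substitution gives
$$c(t)=\sum_{j\in J}c(t_j')+\xi\,c(T)+z\,c(2T),\qquad c(2T)=2c(T).$$
This proves the first statement. Taking $c=w$ shows that $w(t)\equiv\xi\pmod 2$.

The digit $\xi$, viewed as a function of $t$, is linear for the new system. Hence so are the halves $(w-\xi)/2$ and $(w+\xi)/2$. They are nondecreasing because $w$ is. At $2T$, both take the odd value $w(T)$. □

**Property 4.2.** Let $d\ge8$ and $m=\lfloor d/8\rfloor$. There is a system of length $d$ with finitely many counters whose sum is the identity function and whose rates lie in $(0,1/m]$.

**Proof.** Start with length 0 and the single counter $c(t)=t$. We maintain three conditions: the counters sum to the identity, at least one is odd, and every rate exceeds $1/(4m)$.

While some counter $c$ has rate above $1/m$, perform the following round, using Property 4.1 for each halving.

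- If $c$ is odd, replace it by its halves.
- Otherwise choose an odd counter $c'$. Then $c+c'$ is odd. Replace $c$ and $c'$ by the halves of $c+c'$, and then replace one of these by its own halves.

A round preserves the three conditions. It increases the number of counters by one and the length by at most two. The rates sum to 1, so there are always fewer than $4m$ counters. The process therefore stops at a length below $8m\le d$, with all rates at most $1/m$.

Finally, keep halving an odd counter until the length is exactly $d$. The rates stay in $(0,1/m]$. □

**Example.** Two halvings give $(t_1,t_2,T)=(3,2,4)$ and the following counters.

| Counter | at 3 | at 2 | at 4 | increases at |
|---|---|---|---|---|
| $\lfloor t/2\rfloor$ | 1 | 1 | 2 | even $t$ |
| $\lfloor (t+1)/4\rfloor$ | 1 | 0 | 1 | $t\equiv3 \pmod 4$ |
| $\lceil t/4\rceil$ | 1 | 1 | 1 | $t\equiv1 \pmod 4$ |

Take one state of weight 3, one of weight 2, and any number of weight 4. Each row gives other weights for these states that never reverse a comparison of events.

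### 4.2 GETTING THE LOGARITHM

**Property 4.3.** Let $d\ge8$ and $N=d2^d$. Some ordering induced by a positive probability on $3d$ states has a chain with $N$ steps, each at least $d/(45N)$.

**Proof.** Take the system and counters of Property 4.2. Give $d$ states the weights $t_1,\dots,t_d$, and give $2d$ further states the weight $T$. Order events by their total weight $\omega(A)$.

For each counter $c$, the set function $A\mapsto c(\omega(A))$ is additive by linearity. It is nonnegative because $c$ is nondecreasing and $c(0)=0$. Moreover,
$$0<c(T)\le c(\omega(S))\le c(3dT)=3d\,c(T)\le 3N/m.$$
So $P_c(A)=c(\omega(A))/c(\omega(S))$ is a probability. It belongs to $K$, again because $c$ is nondecreasing.

Every integer $t\in[N,2N]$ is the weight of an event. Indeed, in $t=t(J)+zT$ we have $0\le t(J)\le dT=N$, which forces $0\le z\le2d$. For $0\le i\le N$, choose $E_i$ of weight $N+i$.

The counters are integer-valued and sum to the identity. Hence, for each $i\ge1$, some counter satisfies $c(N+i)-c(N+i-1)\ge1$. For that counter,
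$$P_c(E_i)-P_c(E_{i-1})\ge \frac{m}{3N}.$$
It remains to note that $m=\lfloor d/8\rfloor\ge d/15$. □

**Theorem 1.** For orderings of events induced by a probability, and for every $k\ge1$, the optimal worst-case regret for goals satisfies
$$\frac{\log k}{150\,k}\ \le\ G(k)\ \le\ \frac{21+8\log k}{k}.$$

**Proof.** The upper bound follows from Properties 3.3 and 2.2.

For the lower bound, first let $k\ge896=7\cdot2^7$. Take the least $d$ with $N=d2^d>k$. Then $d\ge8$, and $(d-1)2^{d-1}\le k$ gives $N\le16k/7$. Also $d\le2^{3d/8}$, so $k<2^{11d/8}$. Properties 4.3 and 2.3 now give
$$G(k)\ge\frac{d}{45N}\ge\frac1{45}\cdot\frac8{11}\cdot\frac7{16}\cdot\frac{\log k}{k}\ge\frac{\log k}{150\,k}.$$
For $k<896$ we have $\log k<10$, and $G(k)\ge G_{\rm num}(k)=1/(k+1)$ is enough. □

The hard menus use $O(\log k)$ states and $O(k)$ acts, each with at most two consequences.

## 5 FROM GOALS TO ARBITRARY UTILITIES

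By (1), a utility is a constant plus a nonnegative combination of goals. Theorem 1 does not extend to such combinations, because the shortlist may serve different goals with different acts.

**Example.** Take two equally likely states and $X=\{1,\dots,2N\}$, with $N>k$. The menu consists of the acts $f_i=(i,\,2N+1-i)$ for $1\le i\le N$. Suppose that $f_i$ is discarded. Let $u$ equal 0 below $i$, equal 1 from $2N+1-i$ upward, and equal $1/2$ in between.

| Act | Utility in $s_1$ | Utility in $s_2$ | $EU$ |
|---|---|---|---|
| $f_j$, $j<i$ | 0 | 1 | 1/2 |
| $f_i$ | 1/2 | 1 | 3/4 |
| $f_j$, $j>i$ | 1/2 | 1/2 | 1/2 |

Hence $R_{\rm num}(k)\ge1/4$ for every $k$.

We show that, in the limit, neither more states nor ignorance of $P$ makes matters worse. We need the following result, which Alon et al. (2006) applied to majority tournaments.

**Box-covering theorem** (Bárány and Lehel, 1987). For each $r$ there is a number $b(r)$ with the following property. Every finite $V\subseteq\mathbb R^r$ has a subset $V'$ of at most $b(r)$ points such that each point of $V$ lies in the axis-parallel box spanned by two points of $V'$, possibly equal.

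We may take $b$ nondecreasing.

**Property 5.1.** If there is an $\varepsilon$-accurate scale with $r\ge1$ steps, every menu has a $b(r)$-shortlist with regret at most $1/4+\varepsilon$ for all utilities and all $P\in K$.

**Proof.** Embed $X$ in $\mathbb R$, preserving its order. Apply the box-covering theorem to the vectors $(q_1(f),\dots,q_r(f))$, and keep one act for each selected vector. For any act $f$, put
$$Y(f)=\{(x,j):\ x\ne\min X,\ 1\le j\le r,\ x\le q_j(f)\}.$$
For each $f$ in the menu, there are kept acts $g,g'$ with
$$Y(f)\subseteq Y(g)\cup Y(g'). \tag{3}$$

Fix $P\in K$ and $u$. Let $\mu$ be as in (1), and put $\pi(j)=P(E_j)-P(E_{j-1})$. Both are nonnegative measures of total mass at most 1. Let $\nu$ be their product. If $[f\ge x]$ has level $j$, the section of $Y(f)$ at $x$ has $\pi$-mass $P(E_j)$. So (1) and the accuracy of the scale give, for every act,
$$0\le EU(f)-u(\min X)-\nu(Y(f))\le\varepsilon. \tag{4}$$

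The sets $Y(g)$ and $Y(g')$ are downward closed in both coordinates. Their sections at any fixed $x$ are therefore nested, and so are their sections at any fixed $j$. Thus $Y(g)\setminus Y(g')$ and $Y(g')\setminus Y(g)$ share no first coordinate and no second coordinate. They lie in rectangles $I\times J$ and $\bar I\times\bar J$, where the bars denote complements. The product of their masses is at most
$$\mu(I)\mu(\bar I)\,\pi(J)\pi(\bar J)\le1/16.$$
One of the two masses is therefore at most $1/4$, say that of $Y(g')\setminus Y(g)$. By (3), $\nu(Y(f))\le\nu(Y(g))+1/4$. By (4), $EU(f)\le EU(g)+1/4+\varepsilon$. □

**Theorem 2.** For orderings induced by a probability and monotone utilities in $[0,1]$, we have $R(k)\ge R_{\rm num}(k)\ge1/4$ for every $k$. Both quantities tend to $1/4$ as $k\to\infty$.

**Proof.** A known probability determines its ordering, so $R_{\rm num}\le R$. The example gives the lower bound. Properties 3.3 and 5.1 give $R(k)\le1/4+\varepsilon_n$ whenever $\varepsilon_n<1$ and $k\ge b(n)$. Finally, $\varepsilon_n\to0$. □

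## 6 LINK WITH THE LIFTING RULE

**Definition.** A method is *statewise* if the indices that it keeps from a menu $(f_i)$ depend only on $S$, $\ge_U$ and the events $[f_i\ge f_j]$.

Every deterministic way of selecting acts from the lifted relation is statewise, whether or not that relation is transitive. For the upper bound we use the following result.

**Approximate domination theorem** (Charikar, Ramakrishnan and Wang, 2025; Bourneuf, Charbit and Thomassé, 2025). Suppose that finitely many voters linearly order finitely many candidates. For every $\varepsilon>0$, there is a set $L$ of $O(\varepsilon^{-2})$ candidates with the following property: for each $f\notin L$, some $g\in L$ is ranked above $f$ by at least a fraction $1/2-\varepsilon$ of the voters.

**Theorem 3.** For every $k$, every deterministic statewise method that keeps at most $k$ acts has worst-case regret at least $1/2$. This holds even for goals and equally likely states. Conversely, for orderings induced by a probability, statewise methods achieve regret $1/2+o(1)$ for all utilities as $k\to\infty$.

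**Proof.** Let the states be the permutations $\sigma$ of $\{1,\dots,k+1\}$, all equally likely, and let $X=\{-k,\dots,k\}$. For each index $a$, let $M_a$ be the menu
$$f_i(\sigma)=\sigma(i)-\sigma(a),\qquad 1\le i\le k+1.$$
The events $[f_i\ge f_j]$ do not depend on $a$, so the method keeps the same indices in all these menus. Let $a$ be an omitted index. In $M_a$, the act $f_a$ reaches the goal 0 surely, and every other act reaches it with probability $1/2$.

For the converse, fix $\varepsilon>0$. Property 3.3 gives an $\varepsilon$-accurate scale whose length is bounded in terms of $\varepsilon$. Classify the members of $K$ by the integers $\lfloor P(E_j)/\varepsilon\rfloor$. The number of classes is bounded in terms of $\varepsilon$, and two members of a class differ by at most $2\varepsilon$ on every event.

For each class, choose a rational probability within $\varepsilon$ of one member on every event. Treat states as voters, with multiplicities proportional to that probability. Each voter ranks the acts by their consequences, breaking ties by index. Apply the approximate domination theorem in each class, and keep the union of the resulting sets.

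This method is statewise, and the number of acts kept is bounded in terms of $\varepsilon$. For each $P\in K$ and each discarded $f$, some kept $g$ satisfies
$$EU(f)-EU(g)\le P([f>g])\le1/2+4\varepsilon. \qquad\square$$

Once consequences in different states may be compared, a single act already guarantees $1/2$. Let $E$ be a least event with $E\ge_U\bar E$. The scale $(\emptyset,E)$ is $1/2$-accurate, so the act with the best median loses at most $1/2$ on every goal. By (1), it loses at most $1/2$ for every utility.

## 7 CONCLUSION

The dilemma observed by Dubois, Fargier and Prade has separate causes. Comparing acts only state by state keeps the worst-case regret at $1/2$ or more. Using the whole ordering of consequences lowers this floor to $1/4$, and numerical probabilities do not lower it further. For a decision maker who wants to reach an aspiration level, the floor disappears: $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ acts are necessary and sufficient for worst-case regret $\varepsilon$.

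**Example.** In the omelette problem as ranked in the 1997 paper, the acts give the following ranks in the states (fresh, rotten): $(6,1)$ for using the egg directly, $(5,3)$ for trying it in a cup, and $(2,4)$ for discarding it. Suppose that a fresh egg is more likely and a rotten one is possible. Lifting recommends only the first act. Property 2.2, applied to the scale of all four events, keeps the first two. The cautious act survives, and the wasteful one is eliminated.

Our upper bounds concern shortlists and do not provide a complete preference relation satisfying the sure-thing principle. The box-covering theorem also gives very large shortlists, and the rate at which $R(k)$ approaches $1/4$ remains open.
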